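# A cube-root law for the worst-case efficiency of block likelihood estimators in a separable Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian likelihood for $N$ observations is often replaced by a nonnegatively weighted sum of marginal or conditional log-likelihoods, each involving at most $K$ observations. We ask how efficient the best such method can be. The model is the product of two first-order autoregressions, observed without error at arbitrary sites in a square, and the variance is estimated with the correlation known. For $4\lceil\log_2N\rceil\le K\le N$, the best efficiency that can be guaranteed over all designs is $(K/N)^{1/3}$, up to logarithmic factors. A new estimator attains this order at every design, and on some incomplete lattices no choice of blocks, conditioning sets or weights exceeds it. If each block is charged the cube of its size, the guaranteed efficiency for a total cost $T\in[N,N^3]$ is $(T/N^3)^{1/7}$, again up to logarithms. Upper bounds, without matching constructions, are given for correlation parameters under a nondegeneracy condition, for product Matérn models and for higher dimensions. When $K=N^{o(1)}$, uniformly random sites have the same exponent as the worst designs.

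*AMS subject classification:* 62M30; 62M40; 62F12; 62H11

*Keywords:* Composite likelihood; Computational efficiency; Statistical efficiency; Separable covariance; Incomplete lattice; Vecchia approximation

## 1. Introduction

Let a zero-mean Gaussian field be observed at $N$ sites, giving a vector $X\sim\mathcal N(0,\Sigma(\theta))$. Apart from a constant, the negative log-likelihood is

$$\ell(X)=\tfrac12\log|\Sigma(\theta)|+\tfrac12X^T\Sigma(\theta)^{-1}X. \tag{1}$$

Its evaluation by Cholesky factorization takes of order $N^3$ operations. A common remedy is to assemble a criterion from many small likelihoods, following the composite likelihood principle of Lindsay [10]. Vecchia [16] and Stein et al. [15] condition each observation, or group of observations, on a few others. Curriero and Lele [5] use differences of pairs.

Caragea and Smith [3] studied three methods of this kind. "Small blocks" treats disjoint blocks as independent, "big blocks" keeps only the block means, and the "hybrid" adds to the latter the likelihood of each block given its mean. Their spatial example was the AR(1)×AR(1) process, which is the restriction to a lattice of the field with covariance

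$$\operatorname{Cov}\{X(s,t),X(s',t')\}=\sigma^2e^{-\alpha_1|s-s'|-\alpha_2|t-t'|}. \tag{2}$$

On complete lattices, the small blocks and hybrid estimators had efficiencies of about 0.67 to 0.81 with only 9 or 16 sites per block. The authors expected their conclusions to carry over to more complicated settings, and they left open the trade-off between computation and efficiency.

Later theory has mostly treated one method at a time. Chua et al. [4] calculate the efficiencies of several composite likelihoods for the exponential covariance on the line. Bachoc and Lagnoux [1] show, also on the line, that a fixed number of neighbours can give a slow rate. Schäfer et al. [11] and Kang et al. [9] show that polylogarithmic conditioning sets suffice for certain elliptic models with boundary conditioning and evenly spread sites. Stein [14] gives limitations of low-rank approximations, and in [13] he shows by example that nearby observations need not screen out distant ones under (2). For the full likelihood, see Ying [17] on model (2) with a complete lattice, and [7] on efficiency under infill sampling. None of these works determines the efficiency of the *best* method with a given block size.

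We determine its worst case over designs, up to logarithms, for estimating $\sigma^2$ in (2) with known correlation. Blocks have at most $K$ sites. They may overlap, need not be spatially compact, and may be chosen with full knowledge of the design. Weights are nonnegative. A likelihood for $B$ arbitrary linear summaries, such as block means, may be added. The main conclusions are as follows.

1. At every design, provided $K\ge4\lceil\log_2N\rceil$, some block likelihood has efficiency at least $c(K/N)^{1/3}/\log N$.
2. On some incomplete lattices, every block likelihood has efficiency at most $C(K/N)^{1/3}\log^5N+2B/N$. To guarantee a fixed positive efficiency, $K$ or $B$ must therefore be within a power of $\log N$ of the whole sample size.
3. If each block is charged one Cholesky factorization, the $O(N^2)$ budget of [3] guarantees efficiency $N^{-1/7+o(1)}$ and no more.
4. At uniformly random sites, with $B=0$ and $4\lceil\log_2N\rceil\le K=N^{o(1)}$, the best efficiency is $N^{-1/3+o(1)}$ with probability tending to one.

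On a complete lattice, conditioning each observation on three neighbours gives the exact likelihood. The loss is thus caused by the missing sites.

Section 2 develops the method used for the upper bounds. Section 3 proves the first three conclusions. Section 4 treats correlation parameters, higher dimensions and random sites, and Section 5 discusses what remains open.

Our sites lie in a bounded region. On a lattice of mesh $\delta$, the autoregressive parameters $e^{-\alpha_i\delta}$ are therefore close to one. There is no conflict with the calculations of [3], where they are fixed.

## 2. The "envelope method"

The method rests on one observation. If every linear combination of $K$ observations lies close to a single space of dimension $m$, then all the blocks together are worth only about $m$ observations. Section 2.1 defines the estimators, Section 2.2 proves this bound, and Section 2.3 supplies two estimates used to construct the space.

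### 2.1. Model and block likelihoods

Let $X$ be a zero-mean stationary Gaussian field on $\mathbb R^d$ with variance $\sigma^2$ and product Matérn spectral density

$$f(\omega)=\tau\prod_{i=1}^d(\alpha_i^2+\omega_i^2)^{-\nu-1/2},\qquad \tau,\alpha_i,\nu>0. \tag{3}$$

Model (2) is the case $d=2$, $\nu=1/2$. A *design* is a set of $N$ distinct sites in $[0,1]^d$. Positive constants $c,C$ may depend on $d$ and the parameters in (3), but not on $N$, $K$, $B$ or the design. Throughout, $N$ is sufficiently large and $1\le K\le N$.

A *block likelihood* is a finite sum

$$\sum_bw_b\,\ell(Y_b\mid Z_b),\qquad w_b>0, \tag{4}$$

of negative conditional log-likelihoods. The entries of the vector $(Y_b,Z_b)$ are linearly independent linear combinations of observations, and $Z_b$ may be empty. Weights and coefficients are held fixed when (4) is minimized and do not depend on the observed values.

A component is *local* if its entries together involve at most $K$ observations. The block likelihood has *type $(K,B)$* if the entries of all the other components lie in one linear space $U$ of dimension at most $B$. Small blocks, and Vecchia's method with any $K-1$ conditioning sites, have type $(K,0)$. The hybrid has type $(K,N/K)$.

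Let $\mathcal H$ be the closed linear span of the field, with norm $\|Y\|=(\operatorname{Var}Y)^{1/2}$. Let $P_b$ and $Q_b$ be the orthogonal projections onto the spans of $(Y_b,Z_b)$ and $Z_b$, and put

$$A=\sum_bw_b(P_b-Q_b).$$

Choose an orthonormal basis $\xi=(\xi_1,\dots,\xi_N)$ of the span of the data. When only $\sigma^2$ is unknown, the minimizer of (4) satisfies $\hat\sigma^2/\sigma^2=\xi^TA\xi/\operatorname{tr}A$. It is unbiased, with variance $2\sigma^4\operatorname{tr}A^2/(\operatorname{tr}A)^2$. The maximum likelihood estimator has variance $2\sigma^4/N$, so the exact relative efficiency is

$$\operatorname{eff}=\frac{(\operatorname{tr}A)^2}{N\operatorname{tr}A^2}. \tag{5}$$

The sign condition on the weights is essential. Every quadratic form, including the one in (1), is a signed sum of squares involving at most two observations each.

### 2.2. Information sandwich bounds

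A subspace $V\subset\mathcal H$ is a *$(K,\eta)$-envelope* if

$$\operatorname{dist}(Y,V)\le\eta\|Y\|$$

for every linear combination $Y$ of at most $K$ observations.

We also consider a general parameter vector $\theta$ on which $\tau,\alpha_1,\dots,\alpha_d$ depend smoothly. Then $M=\sup_\omega|\nabla_\theta\log f(\omega)|$ is finite. At the true parameter, let $H$ be the expected Hessian of (4) and $J$ the covariance matrix of its gradient. The sandwich covariance matrix is $H^{-1}JH^{-1}$. For this case we assume, for some $\iota>0$, that

$$H\text{ is invertible and }H\ge\iota wI,\qquad w=\sum_{b\text{ local}}w_b. \tag{6}$$

The inequality holds if the local components carry, on average, information at least $\iota$ in every direction.

**Lemma 1.** *Suppose the design has a $(K,\eta)$-envelope of dimension at most $m$, and let (4) have type $(K,B)$.*

*(a) If $\eta\le1/2$, then $\operatorname{eff}\le2(m+B)/N$.*

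*(b) If (6) holds and $8M^2K\eta^2\le\iota$, then $H^{-1}JH^{-1}\ge I/\{2M^2(m+B)\}$.*

**Proof.** Let $\Pi$ be the projection onto $V+U$. Its rank is at most $m+B$.

(a) Every unit vector $Y$ in the range of $P_b-Q_b$ has $\|\Pi Y\|^2\ge3/4$. Hence

$$\tfrac34\operatorname{tr}A\le\operatorname{tr}(\Pi A)\le\{(m+B)\operatorname{tr}A^2\}^{1/2},$$

and (5) gives the result.

(b) For a unit vector $u$, let $M_u$ act on $\mathcal H$ as multiplication by $u^T\nabla_\theta\log f$ in the spectral representation. Its norm is at most $M$. Put

$$A_b(u)=P_bM_uP_b-Q_bM_uQ_b,\qquad A(u)=\sum_bw_bA_b(u).$$

The score of component $b$ in direction $u$ is $\frac12\{\xi^TA_b(u)\xi-\operatorname{tr}A_b(u)\}$. Since $Q_b\le P_b$, we have $\operatorname{tr}\{A_b(u)A_b(v)\}=\operatorname{tr}\{M_uA_b(v)\}$. Writing $\|\cdot\|_2$ for the Hilbert–Schmidt norm, we obtain

$$2u^THv=\operatorname{tr}\{M_uA(v)\},\qquad 2v^THv=\sum_bw_b\|A_b(v)\|_2^2,\qquad 2v^TJv=\|A(v)\|_2^2.$$

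Let $R_u=M_u-\Pi M_u\Pi=(I-\Pi)M_u+\Pi M_u(I-\Pi)$. For a component in $U$, $P_bR_uP_b=0$. For a local component, $\|(I-\Pi)P_b\|_2\le\eta\sqrt K$, so $\|P_bR_uP_b\|_2\le2M\eta\sqrt K$. For a unit vector $v$, the Cauchy–Schwarz inequality and (6) now give

$$|\operatorname{tr}\{R_uA(v)\}|\le2M\eta\sqrt K\,(2w\,v^THv)^{1/2}\le v^THv\le|Hv|.$$

Also $\|\Pi M_u\Pi\|_2\le M\sqrt{m+B}$. Taking $u=Hv/|Hv|$, we find

$$2|Hv|\le M\{2(m+B)\,v^TJv\}^{1/2}+|Hv|.$$

Thus $H^2\le2M^2(m+B)J$, which is the assertion. □

### 2.3. Two estimates for separable fields

The first estimate is a version of Smolyak's sparse grid construction [12].

**Lemma 2.** *Let $0<\varepsilon\le1/2$ and let $r\ge1$ be an integer. Suppose that, for each $a=0,\dots,r$, the set $\Gamma\subset\mathbb R$ is covered by $m_a$ intervals of length $2\varepsilon^{a+1}$. Then there is a subspace $V\subset\mathcal H$ with*

$$\dim V\le C\sum_{a_1+\dots+a_d\le r}m_{a_1}\cdots m_{a_d},\qquad \sup_{x\in\Gamma^d}\operatorname{dist}(X(x),V)\le C(r+2)^{d/2}\varepsilon^{\nu(r+1)}.$$

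**Proof.** The spectral representation identifies $\mathcal H$ with a tensor product of $d$ spaces of functions of one frequency, and $X(x)$ with $\prod_je^{i\omega_jx_j}$. Consider one factor, and fix an integer $R>\nu$.

To a covering interval $[y,y+\delta]$ attach the $R$ functions $(i\omega)^pe^{i\omega y}1\{|\omega|\le1/\delta\}$, $0\le p<R$. For $x$ in the interval, Taylor's formula bounds the squared distance of $e^{i\omega x}$ from their span by

$$C\int\min(|\delta\omega|^{2R},1)\,|\omega|^{-2\nu-1}\,d\omega\le C\delta^{2\nu}.$$

Let $V_a$ be spanned by the functions attached to levels $0,\dots,a$. Put $V_{-1}=\{0\}$, and let $V_{r+1}$ be the whole factor. For $x\in\Gamma$, the component of $e^{i\omega x}$ in $V_a\ominus V_{a-1}$ has norm at most $C\varepsilon^{\nu a}$. For $a\le r$ this space has dimension at most $Rm_a$.

Take $V$ to be the sum of the tensor products of these spaces with $a_1+\dots+a_d\le r$. The part of $X(x)$ outside $V$ consists of at most $(r+2)^d$ orthogonal terms, each of norm at most $C\varepsilon^{\nu(r+1)}$. □

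Fix a smooth function $\psi:\mathbb R^d\to[0,1]$ that equals one on $[-\frac14,\frac14]^d$ and has support in $(-\frac12,\frac12)^d$. The *bump* with centre $y$ and widths $\delta_1,\dots,\delta_d\in(0,4]$ is the function $\psi((x_1-y_1)/\delta_1,\dots,(x_d-y_d)/\delta_d)$.

**Lemma 3.** *Let $\Psi$ be a sum, with coefficients in $[-1,1]$, of at most $k$ bumps with common widths and disjoint supports. Then every $Y=\sum_xc_xX(x)$ satisfies*

$$\Big|\sum_xc_x\Psi(x)\Big|\le C\sqrt k\,(\delta_1\cdots\delta_d)^{-\nu}\|Y\|.$$

**Proof.** By Fourier inversion and the Cauchy–Schwarz inequality, the square of the left side is at most $C\|Y\|^2\int|\hat\Psi|^2/f$. Put $\Psi_0(z)=\Psi(\delta_1z_1,\dots,\delta_dz_d)$. With $R$ as above, a change of variables gives

$$\int|\hat\Psi|^2/f\le C(\delta_1\cdots\delta_d)^{-2\nu}\int|\hat\Psi_0(\omega)|^2\prod_i(1+\omega_i^2)^{R+1}\,d\omega.$$

The last integral is a fixed combination of squared $L^2$ norms of derivatives of $\Psi_0$. Since the supports are disjoint, it is at most $Ck$. □

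## 3. Application to the two-dimensional autoregressive process at arbitrary sites

**Theorem 1.** *Consider estimation of $\sigma^2$ in model (2), with $\alpha_1,\alpha_2$ known.*

*(i) If $K\ge4\lceil\log_2N\rceil$, every design admits a block likelihood of type $(K,0)$, with unit weights and at most $(N/K)^{2/3}$ disjoint blocks, for which*

$$\operatorname{eff}\ge\frac{c}{\log N}\Big(\frac KN\Big)^{1/3}.$$

*(ii) For every $K$ there is a design, contained in a square lattice, at which every block likelihood of type $(K,B)$ satisfies*

$$\operatorname{eff}\le C\Big(\frac KN\Big)^{1/3}\log^5N+\frac{2B}N.$$

The last term has the right order too, because the likelihood of any $B$ observations has efficiency $B/N$.

### 3.1. The cycle estimator

We prove part (i). The variables

$$W(e^{2\alpha_1s},e^{2\alpha_2t})=e^{\alpha_1s+\alpha_2t}X(s,t)$$

have the covariance of $\sigma$ times a Brownian sheet. We work in these new coordinates. A combination $\sum_xc_xW(x)$ is then $\sigma$ times the white noise integral over $(0,\infty)^2$ of

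$$F(y)=\sum_xc_x1\{y_1\le x_1,\ y_2\le x_2\}. \tag{7}$$

We construct many combinations whose kernels $F$ hardly overlap.

*Partition.* Put $h=\lfloor(N/K)^{1/3}\rfloor$ and $n=\lfloor N/(16h)\rfloor$, so that $n\ge h$. Order the sites once by each coordinate, breaking ties arbitrarily. All the divisions below are into consecutive groups of sizes as equal as possible.

Using the first order, divide the sites into $n$ *columns* and, separately, into $h$ *slabs*. Using the second, divide the sites into $n$ *rows*, and divide each slab into $h$ *cells*. A row or column has at most $2N/n$ sites, and a cell has at most $2N/h^2$.

Form a bipartite multigraph whose vertices are the intersecting pairs (cell, column) and (cell, row). Each site is an edge joining the two pairs that contain it. At most $n+h$ pairs (slab, column) intersect, and within each slab at most $n+h$ pairs (cell, row) intersect. The number of vertices is therefore at most $2h(n+h)\le N/4$.

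Any $N/2$ edges contain a cycle of length at most $\lambda=2\lceil\log_2N\rceil$, where two parallel edges count as a cycle. Indeed, repeated removal of vertices of degree at most two leaves a nonempty subgraph of minimum degree at least three. Without such a cycle, a ball of radius $\lambda/2$ in this subgraph would have more than $N$ vertices.

*Selection.* While at least $N/2$ sites remain, repeat the following steps.

1. Find a cycle of length at most $\lambda$. It lies in a single cell, to which we assign it.
2. Remove all sites in the rows and columns that it visits. There are at most $\lambda$ of these rows and columns.
3. If the cycles assigned to the cell now contain at least $K/2$ sites, remove the rest of the cell.

The cycles of any one cell contain at most $K/2+\lambda\le K$ sites. If $q$ cycles are selected in all, step 3 is applied to at most $2q\lambda/K$ cells. Counting the removed sites gives

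$$\frac N2\le q\lambda\,\frac{2N}n+\frac{2q\lambda}K\,\frac{2N}{h^2},\qquad\text{whence}\qquad q\ge\frac{cN^{2/3}K^{1/3}}{\log N}. \tag{8}$$

*The estimator.* For each cycle form the contrast $\sum_xc_xW(x)$, with signs $c_x=\pm1$ alternating around the cycle. Let $Y_b$ be the vector of contrasts assigned to cell $b$. The cycle estimator minimizes $\sum_b\ell(Y_b)$. The cycles have no sites in common, so the contrasts are linearly independent and $\operatorname{tr}A=q$.

Let $\Omega_b$ be the union of the bounding rectangle of cell $b$, the vertical strips spanned by the columns its cycles visit, and the horizontal strips spanned by the rows they visit. We claim that the kernel (7) of each contrast in $Y_b$ vanishes outside $\Omega_b$.

It vanishes above the rectangle and to its right. To the left of the rectangle it equals $\sum_xc_x1\{y_2\le x_2\}$. The signs sum to zero within each row, so this is zero outside the horizontal strips. The same argument with columns applies below the rectangle, which proves the claim.

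The rectangles have disjoint interiors, as do the strips of either direction, and no row or column is used twice. Hence $\sum_b1_{\Omega_b}\le3$ almost everywhere. Each $P_b$ is dominated by the projection given by multiplication by $1_{\Omega_b}$. Therefore $A\le3I$ and $\operatorname{tr}A^2\le3q$. By (5), $\operatorname{eff}\ge q/(3N)$, and (8) proves part (i). □

### 3.2. Counting closed sets

For part (ii) we need a design in which no small set of sites can cancel in boxes of all shapes at once.

Let $L\ge1$ and $n=2^L$. Let $G$ be the set of pairs $x=(s,t)$ of binary strings of length $L$. For $0\le a\le L$, a *box of shape $a$* consists of the points with a given $s$-prefix of length $a$ and a given $t$-prefix of length $L-a$.

A nonempty set $S\subset G$ is *closed* if no box contains exactly one of its points. Such sets are the stopping sets of coding theory [6]. The set is *connected* if the graph joining points of $S$ that share a box is connected. Every component of a closed set is closed.

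**Lemma 4.** *The number of connected closed sets with $k$ points is at most*

$$n\{24(L+1)^5\sqrt{nk}\}^k.$$

**Proof.** Let $S$ be such a set, and let $\mathcal S$ and $\mathcal T$ be the sets of its $s$-strings and $t$-strings. A prefix occurring in $\mathcal S$ is *light* if at most $L$ members of $\mathcal S$ extend it, and similarly for $\mathcal T$. For $x=(s,t)\in S$, let $u(x)$ and $v(x)$ be the lengths of the shortest light prefixes of $s$ and $t$. Put

$$g(x)=\max\{u(x)+v(x)-L,0\}.$$

We show that large values of $g$ make the strings cheap to describe, while small values make their pairing cheap to describe.

*Step 1: the number of prefixes.* Let $\beta$ be the number of nonempty prefixes occurring in $\mathcal S$, plus the corresponding number for $\mathcal T$. We claim that

$$\beta\le L+3k+\tfrac12\sum_{x\in S}\{L-g(x)\}. \tag{9}$$

Fix $a$. Consider the bipartite graph whose vertices are the occurring $s$-prefixes of length $a$ and $t$-prefixes of length $L-a$, and whose edges are the occupied boxes of shape $a$. Two points sharing a box of shape $a'$ have the same $s$-vertex if $a'\ge a$, and the same $t$-vertex if $a'\le a$. The graph is therefore connected.

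A rooted spanning tree assigns distinct incident edges to all vertices but one. An edge incident to a light vertex contains at least two points of $S$, each of which satisfies $a\ge u(x)$ or $a\le L-v(x)$. So the number of light vertices is at most

$$1+\tfrac12\#\{x\in S:\ a\ge u(x)\text{ or }a\le L-v(x)\}.$$

There are at most $2k/(L+1)$ other vertices. Each $x$ satisfies the displayed condition for at most $L+2-g(x)$ values of $a$. Summing over $a$ and discarding the two empty prefixes proves (9).

*Step 2: a record of $S$.* The *group* of $x$ is the set of points of $S$ in its box of shape $u(x)$. These points all have the same shortest light $s$-prefix. Hence the groups partition $S$, and each has at least two members.

List the points group by group, in lexicographic order of that prefix. Begin each group with a *leader*, a member with the largest $g$. At each position record the value of $g$, and whether the point continues a group, begins a new group with the same prefix, or begins a new prefix.

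Also list $\mathcal S$ lexicographically, repeating its last member to reach length $k$. Record the length of the prefix that each string shares with its predecessor, with zero for the first. Do the same for $\mathcal T$. In all there are at most $\{3(L+1)^3\}^k$ possible records.

*Step 3: sets with a given record.* The unshared bits of the two lists number exactly $\beta$, so there are at most $2^\beta$ choices for $(\mathcal S,\mathcal T)$. This choice determines which prefixes are light. Together with the record, it determines the shortest light $s$-prefix at every position. The $s$-string at each position then has at most $L$ possibilities.

The $t$-string of a leader has at most $k$ possibilities. Any other point $x$ shares the first $L-u(x)$ bits of its $t$-string with its leader, and $g(x)$ further bits complete a light prefix. Its $t$-string therefore has at most $\min(k,L2^{g(x)})$ possibilities.

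A leader $x$ and the next point $y$ in its group thus contribute at most

$$kL2^{g(y)}\le L\,(k2^{g(x)})^{1/2}(k2^{g(y)})^{1/2}$$

choices of $t$-strings. Every further point $z$ contributes at most $(Lk2^{g(z)})^{1/2}$. By (9), the number of sets with a given record is at most

$$2^\beta\prod_{x\in S}L^2(k2^{g(x)})^{1/2}\le n\,(8L^2\sqrt{nk})^k.$$

Multiplying by the number of records completes the proof. □

### 3.3. An unfavourable design

**Proposition 1.** *Let $d=2$ and $\nu>0$ in (3). For every $K$ and every $\eta>0$ there is a design of $N$ sites on a square lattice that has a $(K,\eta)$-envelope of dimension at most*

$$m=CN^{2/3}K^{1/3}\log^5N. \tag{10}$$

*The constant does not depend on $\eta$.*

**Proof.** Let $L$ be the least positive integer for which $n=2^L$ satisfies

$$n^{3/2}\ge200(L+1)^5N\sqrt K.$$

Then $L\le C\log N$ and $n\le CN^{2/3}K^{1/3}\log^{10/3}N$. If $n>N/4$, the span of the data at any lattice design is a suitable envelope. We therefore assume $n\le N/4$.

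*Choice of points.* Retain each point of $G$ independently with probability $2N/n^2$. The expected number retained is $2N$. By Lemma 4, the expected number of connected closed sets of size at most $K$ that are retained in full is at most

$$n\sum_{k\ge2}(48/200)^k\le N.$$

For some outcome, the number of points exceeds the number of such sets by at least $N$. Delete one point from each of these sets, and then further points until exactly $N$ remain. The result has no closed subset of size at most $K$.

*Placement.* Let $1/\varepsilon\ge8$ be an integer, to be chosen large. Place $(s,t)$ at the site

$$\Big(\sum_{j=1}^Ls_j\varepsilon^j,\ \sum_{j=1}^Lt_j\varepsilon^j\Big)\in\varepsilon^L\mathbb Z^2\cap[0,2\varepsilon]^2.$$

Strings with the same prefix of length $a$ give coordinates within $2\varepsilon^{a+1}$ of each other. Strings with different prefixes of that length give coordinates at least $\varepsilon^a/2$ apart. Consequently the bump of widths $(\varepsilon^a,\varepsilon^{L-a})$ centred at a site equals one at the sites in its box of shape $a$, and zero at all other sites.

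*The envelope.* Let $Y=\sum_xc_xX(x)$ involve at most $K$ sites. By Lemma 3, the sum of the $c_x$ over any box has absolute value at most

$$\mu=C\varepsilon^{-\nu L}\|Y\|.$$

The support of $c$ has no closed subset. It can therefore be listed as $x_1,x_2,\dots$ so that, for each $j$, some box contains $x_j$ and no later point. It follows that

$$|c_{x_j}|\le\mu+\sum_{i<j}|c_{x_i}|,\qquad\text{and hence}\qquad\sum_x|c_x|\le2^K\mu. \tag{11}$$

Apply Lemma 2 with $r=L$ and $m_a=2^a$. It gives a space $V$ of dimension at most $C(L+1)n$, and by (11),

$$\operatorname{dist}(Y,V)\le C(L+2)\varepsilon^{\nu(L+1)}\sum_x|c_x|\le C(L+2)2^K\varepsilon^\nu\|Y\|.$$

For small enough $\varepsilon$ this is at most $\eta\|Y\|$. □

Proposition 1 with $\eta=1/2$ and Lemma 1(a) prove Theorem 1(ii). They prove the same upper bound for every $\nu>0$.

### 3.4. Computational cost

Define the size $k_b$ of a component as the number of observations it involves. To accommodate big blocks, one designated component may instead be given size equal to its number of entries. The *cost* of (4) is $\sum_bk_b^3$, corresponding to one Cholesky factorization per component. The full likelihood has cost $N^3$.

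**Corollary 1.** *In the setting of Theorem 1, let $N\le T\le N^3$. Then*

$$\frac c{\log N}\Big(\frac T{N^3}\Big)^{1/7}\le\ \inf_{\text{designs}}\ \sup_{\text{cost}\le T}\operatorname{eff}\ \le C\Big(\frac T{N^3}\Big)^{1/7}\log^5N.$$

**Proof.** Take $K=\lfloor(T^3/N^2)^{1/7}\rfloor$. Then $(K/N)^{1/3}$ has the order of $(T/N^3)^{1/7}$. The cycle estimator costs at most $(N/K)^{2/3}K^3\le T$, which gives the lower bound.

Conversely, suppose the cost is at most $T$. The sizes exceeding $K$ sum to at most $T/K^2$, and the designated component has at most $T^{1/3}$ entries. The method thus has type $(K,B)$ with

$$B\le T/K^2+T^{1/3}\le CN(T/N^3)^{1/7}.$$

Theorem 1(ii) gives the upper bound. □

## 4. Applications to other parameters and designs

### 4.1. Correlation parameters

**Theorem 2.** *Let $d=2$ and $\nu>0$. Fix a parametrization as in Section 2.2, its true value, and any $\iota>0$, which may depend on $N$. There is a lattice design at which every block likelihood of type $(K,B)$ satisfying (6) has*

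$$H^{-1}JH^{-1}\ge\frac{I}{2M^2(m+B)},$$

*with $m$ as in (10).*

*In model (2), with $\sigma^2$ known and $\alpha_1=\alpha_2=\alpha$ unknown, the design can be chosen so that, for all these block likelihoods, the ratio of the sandwich information $H^2/J$ to the Fisher information is at most $32(m+B)/N$.*

**Proof.** The first assertion follows from Proposition 1 and Lemma 1(b).

For the second, take $\theta=\log\alpha$ and put $\kappa_i=\alpha^2/(\alpha^2+\omega_i^2)$. Then $\partial_\theta\log f=2-2\kappa_1-2\kappa_2$, so $M=2$ and $H^2/J\le8(m+B)$. If $n>N/4$ in the proof of Proposition 1, then $m\ge N$ and the assertion is trivial. Otherwise it suffices to show that the Fisher information is at least $N/4$ for small $\varepsilon$.

Consider the combinations $Y=\sum_xc_xX(x)$ whose coefficients sum to zero on every horizontal and every vertical line. They form a space of dimension at least $N-2n\ge N/2$. For such coefficients, the function $F$ defined by (7), now in the original coordinates, is supported in $[0,2\varepsilon]^2$. Moreover $|\sum_xc_xe^{i\omega^Tx}|=|\omega_1\omega_2\hat F(\omega)|$, so that

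$$\|Y\|^2=\tau\int|\hat F|^2(1-\kappa_1)(1-\kappa_2).$$

For each $\omega_2$, the Cauchy–Schwarz inequality and Plancherel's identity give $\sup_{\omega_1}|\hat F|^2\le(\varepsilon/\pi)\int|\hat F|^2\,d\omega_1$. Since $\int\kappa_1\,d\omega_1=\pi\alpha$, we obtain $\int|\hat F|^2\kappa_1\le\alpha\varepsilon\int|\hat F|^2$, and likewise for $\kappa_2$.

Let $M_1$ be multiplication by $\partial_\theta\log f$. If $\alpha\varepsilon\le1/6$, then

$$\langle Y,M_1Y\rangle\ge\Big(2-\frac{4\alpha\varepsilon}{1-2\alpha\varepsilon}\Big)\|Y\|^2\ge\|Y\|^2.$$

With $P$ the projection onto the span of the data, $PM_1P$ therefore has at least $N/2$ eigenvalues that are at least one. The Fisher information $\frac12\|PM_1P\|_2^2$ is at least $N/4$. □

### 4.2. Higher dimensions

In three or more dimensions a simpler design removes the logarithms. The calculation is the usual first-moment argument for sparse parity checks, which goes back to Gallager [8].

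**Theorem 3.** *Let $d\ge3$ and $\nu>0$, with only $\sigma^2$ unknown. For every $K\ge2$ there is a lattice design at which every block likelihood of type $(K,B)$ has*

$$\operatorname{eff}\le C(K/N)^{1-2/d}+2B/N.$$

**Proof.** Let $n=\lceil16K(N/K)^{2/d}\rceil$, and draw $N$ points independently and uniformly from $\{0,\dots,n-1\}^d$. Call a set of draws closed if no value of any coordinate occurs exactly once in it.

For $k\le K$ draws to be closed, at least $k/2$ of them must repeat an earlier value in each coordinate. This has probability at most $\{2^k(k/n)^{k/2}\}^d$. The expected number of closed sets of size at most $K$ is therefore at most

$$\sum_{k=2}^K\Big\{\frac{eN}k\Big(\frac{4k}n\Big)^{d/2}\Big\}^k\le\sum_{k\ge2}(e/8)^k<1.$$

Fix an outcome with none. Its points are distinct. Place the point $z$ at $\varepsilon z/n$.

A bump with width $\varepsilon/n$ in one coordinate and width 4 in the others isolates the sites having a given value of that coordinate. The argument for (11) then gives $\sum_x|c_x|\le C2^K(n/\varepsilon)^\nu\|Y\|$ for combinations of at most $K$ observations.

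Lemma 2 with $r=1$, $m_0=1$ and $m_1=n$ gives a space of dimension at most $Cn$ within distance $C\varepsilon^{2\nu}$ of every observation. For small $\varepsilon$ it is a $(K,1/2)$-envelope, and Lemma 1(a) applies. □

As $d$ grows, the exponent approaches one. That is the exponent obtained by using a single block and discarding the remaining data.

### 4.3. Random sites

The preceding designs are tightly clustered. The next result shows that clustering is not needed for a polynomial loss.

**Theorem 4.** *Let $d\ge2$ and $\nu>0$, with only $\sigma^2$ unknown. Let the sites be drawn independently of each other and of the field, from a density on $[0,1]^d$ bounded by $\Lambda$. For each $K$, with probability at least $1-1/\log N$, every block likelihood of type $(K,B)$ satisfies*

$$\operatorname{eff}\le CN^{-1/3}K^{2/3+1/(2\nu)}\log^CN+2B/N.$$

*The efficiency is conditional on the sites, and $C$ may also depend on $\Lambda$.*

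**Proof.** Let $L$ be the least positive integer for which $n=2^L$ satisfies $n^{3/2}\ge4\Lambda(L+2)^2NK$. For $0\le a\le L$, call sites $x,y$ *$a$-close* if

$$|x_1-y_1|\le2^{-a}\quad\text{and}\quad|x_2-y_2|\le2^{a-L}. \tag{12}$$

The rank of a graph is its number of vertices minus its number of components. For a set $S$ of sites, let $\rho_a(S)$ be the rank of its $a$-closeness graph, and put $\rho(S)=\sum_a\rho_a(S)$. Call $S$ *crowded* if the union of these graphs is connected and $\rho(S)\ge L|S|/2$. Let $D_0$ be the union of all crowded sets of size at most $K$.

*Step 1: $D_0$ is small.* Let $S$ have $k$ sites. Let $\rho_a'$ and $\rho_a''$ be the ranks of the two graphs on $S$ defined by the two inequalities in (12) separately, and let $\rho',\rho''$ be their sums over $a$.

The intersection of these two graphs is the $a$-closeness graph. Their union contains the $a'$-closeness graph for every $a'$. If $S$ is crowded, submodularity of graph rank gives $\rho_a'+\rho_a''\ge\rho_a+k-1$, and hence

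$$\rho'+\rho''\ge3Lk/2-L. \tag{13}$$

Now $\rho_a'$ counts the gaps between consecutive first coordinates that are at most $2^{-a}$. Thus $2^{\rho'}$ is the product, over the gaps $z$, of

$$\chi(z)=2^{\#\{0\le a\le L:\ z\le2^{-a}\}},\qquad\text{where}\quad\int_0^1\chi(z)\,dz=L+2.$$

The same holds for $\rho''$ and the second coordinates. Bounding the density by $\Lambda$ and summing over the orderings of both coordinates, we obtain

$$E\,2^{\rho'+\rho''}\le\Lambda^k(k!)^2(L+2)^{2k}.$$

By (13) and Markov's inequality, the expected number of crowded sets of size $k\le K$ is at most

$$\binom Nk\Lambda^k(k!)^2(L+2)^{2k}n^{1-3k/2}\le n4^{-k}.$$

So $E|D_0|\le n$, and $|D_0|\le n\log N$ with the stated probability.

*Step 2: coefficients outside $D_0$ are controlled.* This step adapts the expander argument of Berinde et al. [2]. Let $Y=\sum_{x\in S}c_xX(x)$ with $|S|\le K$.

Choose $S_0\subset S$, possibly empty, to maximize $\rho(S_0)-L|S_0|/2$. This function is additive over connected components, so each component of $S_0$ has a nonnegative value. Each is therefore crowded, and $S_0\subset D_0$.

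List $S\setminus S_0$ as $x^1,x^2,\dots$, with coefficients satisfying $|c_1|\ge|c_2|\ge\cdots$. Call $x^j$ *$a$-free* if it is not $a$-close to any site of $S_0\cup\{x^1,\dots,x^{j-1}\}$. Let $\gamma_j$ be the number of values of $a$ for which it is not $a$-free.

Adding $x^j$ to the preceding sites raises $\rho$ by at least $\gamma_j$. Maximality of $S_0$ gives $\sum_{j\le i}\gamma_j\le Li/2$ for every $i$. Summation by parts then yields

$$\sum_j\gamma_j|c_j|\le\frac L2\sum_j|c_j|. \tag{14}$$

Centre a bump of widths $(2^{-a},2^{a-L},4,\dots,4)$ at each $a$-free site $x^j$, and give it the sign of $c_j$. Let $\Psi_a$ be the sum of these bumps. Their supports are disjoint and avoid $S_0$. Hence $|\Psi_a|\le1$, $\Psi_a=0$ on $S_0$, and $\Psi_a(x^j)=\operatorname{sign}c_j$ at the $a$-free sites. By (14) and Lemma 3,

$$\sum_j|c_j|\le\sum_j(L+1-2\gamma_j)|c_j|\le\sum_{a=0}^L\sum_{x\in S}c_x\Psi_a(x)\le C(L+1)\sqrt K\,n^\nu\|Y\|.$$

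*Step 3: the envelope.* Apply Lemma 2 with $\Gamma=[0,1]$, $\varepsilon=1/2$ and $m_a=2^a$. Add the observations at $D_0$ to the resulting space, and call the sum $V$. By Step 2,

$$\operatorname{dist}(Y,V)\le C(L+1)\sqrt K\,n^\nu(r+2)^{d/2}2^{-\nu r}\|Y\|.$$

The least $r$ that makes this at most $\|Y\|/2$ satisfies $r\le C\log N$ and $2^r\le CnK^{1/(2\nu)}\log^CN$. On the event of Step 1, $V$ is then a $(K,1/2)$-envelope of dimension at most $C(NK)^{2/3}K^{1/(2\nu)}\log^CN$. Lemma 1(a) completes the proof. □

For model (2), the first term of the bound is $CN^{-1/3}K^{5/3}\log^CN$. At such random sites, the efficiency of every block likelihood therefore tends to zero in probability if $B=o(N)$ and $K\le N^{1/5-\delta}$ for some fixed $\delta>0$. Together with Theorem 1(i), the bound also proves conclusion 4 of the introduction.

## 5. Further discussion and concluding remarks

The product autoregression has served as a test case for block likelihoods because its complete-lattice form is so tractable. With sites missing, the same model sets a sharp limit on the whole class (4). For estimating the variance, the number of observations that blocks of size $K$ can be guaranteed to be worth is $N^{2/3}K^{1/3}$, up to logarithms, once $K$ exceeds a multiple of $\log N$. Block means or other summaries add at most a constant multiple of their own number. The bound concerns the class (4), and does not apply to other algorithms, such as iterative solution of the full score equations.

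The results have several limitations. The mean is known and there is no measurement error. The matching construction is proved only for the variance in model (2); for the other parameters and models we have upper bounds alone. The design of Proposition 1 requires an extremely fine lattice, since $\varepsilon$ is taken exponentially small in $K$. Theorem 4 avoids that defect, but its power of $K$ differs from the one in Theorem 1(i). We have not determined the exact dependence on $K$ at random sites, or the exact worst-case exponent when $d\ge3$.
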